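# Reducing partially functional linear models with unknown errors to Gaussian models by composite quantiles

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G05, 62G20, 62B15

**Keywords:** Partially functional linear regression model; Composite quantile regression; Adaptive estimation; Comparison of experiments; Variable selection

## Abstract

This paper determines how much information the partially functional linear model carries when its error distribution $F$ is not specified. The covariates are assumed to be centered and independent of the error, with bounded kurtosis in every direction. The curve has finite total variance, the slope lies in a ball of $L_2$, and there are $o(\sqrt n)$ scalar covariates. No smoothness of the slope and no rate of decay or spacing of the eigenvalues is assumed.

Using composite quantile scores and functional principal components, we construct a randomized transformation of the responses that does not depend on $F$. For every $F$, it sets aside $o(n)$ observations and turns the others, up to a vanishing error in total variation, into a sample from the same model with Gaussian errors. Their variance tends to $1/I(F)$, the inverse Fisher information, and no smaller variance is possible. Every estimation or selection procedure for the Gaussian model therefore carries over, with asymptotically the same risk for all bounded losses. A reverse transformation exists when the log-density has bounded first and second derivatives.

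With far more scalar covariates than observations, the reduction remains valid after successful screening. Without screening, a reduction that keeps the covariates can be impossible at every variance, for instance under Cauchy errors.

## 1. Introduction

In many studies a scalar response depends on both a curve and a vector of ordinary covariates. The partially functional linear regression model (PFLRM) is the basic model for such data. Shin (2009) estimated it by least squares on functional principal components, and obtained the slope rate of Hall and Horowitz (2007). Kong, Xue, Yao, and Zhang (2016) and Lv, He, and Wang (2021) allowed many scalar covariates. Some of the finest results, such as the white noise approximation and sharp minimax constants of Meister (2011) for the purely functional model, require Gaussian errors. Work on heavy-tailed errors, such as Peng, Liu, and Lian (2024), gives rates of convergence for particular estimators.

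Composite quantile regression (CQR), due to Zou and Yuan (2008), aims at efficiency without a model for the errors. Du, Xu, and Cao (2018) brought it to the PFLRM. They obtained a rate for the slope, asymptotic normality for the scalar part, and an oracle property for the adaptive LASSO. Their evidence for an efficiency gain in the slope was numerical, and they left the case $p\gg n$ open.

For a finite-dimensional parameter such gains are well understood. The classical results are the bounds of Hodges and Lehmann (1956) and Chernoff and Savage (1958), and the adaptive estimators of Bickel (1982). Optimal weights and scores were studied by Bradic, Fan, and Wang (2011), Zhao and Xiao (2014), Feng, Kao, Xu, and Samworth (2024), and Tu, Wu, Zhang, and Zhou (2026). Young, Shah, and Samworth (2026) treat local polynomial regression. Each of these results concerns a particular family of procedures.

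A statement about all procedures requires a comparison of experiments, as in Brown and Low (1996) and Nussbaum (1996). The closest results concern regression on an equally spaced grid in an interval. Grama and Nussbaum (2002) proved equivalence to a Gaussian model for a *known* regular error density and Hölder smoothness above $1/2$. Cai and Zhou (2009) allowed an unknown density by taking medians in bins, which gives the variance of the median and not the information bound. Both methods group neighboring design points, and random curves generally have no sufficiently close neighbors. Lou, Bresler, and Pananjady (2024) transform one observation at a time, for certain known error laws and with an inflated variance.

In this paper, we show that composite quantile scores can be converted into Gaussian responses at the information bound. Suppose that the covariates are centered with bounded kurtosis, $E\|X\|^2<\infty$, the slope is bounded in $L_2$, and $p=o(\sqrt n)$. Then one transformation works for every error distribution. Thus the efficiency known for finite-dimensional parameters extends to the slope function, to nonconvex penalties, to data-driven tuning, and to tests and confidence sets.

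The construction uses three earlier ideas:

- localization by a pilot sample (Nussbaum, 1996);
- the embedding of a random variable in Brownian motion by stochastic localization, which Eldan, Mikulincer, and Zhai (2020) used for high-dimensional central limit theorems;
- isometries between nested empirical function spaces, which Reiß (2008) used for Gaussian regression with random design.

The main new step is a rotation of the embedded paths along dyadic blocks of principal components. Its cost is controlled by the tail of the trace of the covariance operator, under fourth moments only.

Section 2 presents the procedure and the theorems, including those for variable selection. Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Estimation and variable selection

### 2.1. Partially functional linear regression model

We observe $n$ independent copies of $(X,Z,Y)$, where

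$$Y=\int_0^1\beta(t)X(t)\,dt+Z^T\theta+\varepsilon. \tag{1}$$

Here $X$ takes values in $L_2[0,1]$, $Z$ takes values in $\mathbb R^p$, and $\varepsilon\sim F$ is independent of $(Z,X)$. Put $W=(Z,X)$ and $\vartheta=(\theta,\beta)$, so that $Y=\langle W,\vartheta\rangle+\varepsilon$, and write $\|u\|_W^2=E\langle W,u\rangle^2$. The covariance operator $K$ of $X$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

Let $P_F^n$ be the law of the sample, and let $G_v$ be the centered normal law with variance $v$. Total variation distance is denoted by TV. A *transformation* is a Markov kernel that depends neither on $\vartheta$ nor on the law of $W$.

The Fisher information is $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise. We set $1/\infty=0$. For a Lipschitz density, let $\tau_k=k/(M+1)$, $f_k=f(F^{-1}(\tau_k))$ for $1\le k\le M$, and $f_0=f_{M+1}=0$. Define

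$$I_M(F)=(M+1)\sum_{k=0}^M(f_k-f_{k+1})^2 .$$

### 2.2. Transformation based on the composite quantile

Fix $M\ge1$, $S>0$ and $\eta\in(0,1/4)$. Let $n_0=\lfloor\eta n\rfloor$ and $N=n-3n_0$. The last $3n_0$ observations form the pilot sample $\mathcal P$, which is split into three equal blocks.

**Step 1 (principal components).** From the first block compute $\hat K=n_0^{-1}\sum_i X_i\otimes X_i$, its ordered eigenvalues $\hat\lambda_j$, and an orthonormal basis of eigenfunctions $\hat\phi_j$. Put

$$\hat\omega=\max\Big\{n^{-1/4},\ \frac p{\sqrt n},\ \Big(\sum_{j>n^{1/4}}\hat\lambda_j\Big)^{1/2}\Big\},\qquad J=\lceil\log_2\sqrt n\,\rceil .$$

For $0\le\ell\le J$, let $m_\ell=2^\ell\lceil2\hat\omega\sqrt n\,\rceil$ and $H_\ell=\mathbb R^p\oplus\operatorname{span}(\hat\phi_1,\dots,\hat\phi_{m_\ell})$.

**Step 2 (pilot fit).** On the second block, let $\hat\vartheta$ minimize $\sum_{i<j}|Y_i-Y_j-\langle W_i-W_j,u\rangle|$ over $u\in H_0$. This is CQR with $n_0-1$ equally spaced levels, after minimizing over the intercepts.

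**Step 3 (composite quantile scores).** Let $\hat F$ be the empirical distribution function of $Y_i-\langle W_i,\hat\vartheta\rangle$ in the third block. For $1\le k\le M$, put

$$\hat b_k=\hat F^{-1}(\tau_k),\qquad \hat f_k=\tfrac12n^{1/4}\{\hat F(\hat b_k+n^{-1/4})-\hat F(\hat b_k-n^{-1/4})\}>0 .$$

With $\hat f_0=\hat f_{M+1}=0$, define

$$\hat I=(M+1)\sum_{k=0}^M(\hat f_k-\hat f_{k+1})^2,\qquad \xi(k)=\frac{(M+1)(\hat f_k-\hat f_{k+1})}{\hat I^{1/2}} .$$

The function $\xi$ has mean zero and variance one under the uniform law $q$ on $\{0,\dots,M\}$. For $i\le N$, let $\zeta_i$ be the number of $k$ with $Y_i-\langle W_i,\hat\vartheta\rangle>\hat b_k$. Then $\xi(\zeta_i)$ is a weighted CQR score, with weight $\xi(k)-\xi(k-1)$ at level $\tau_k$.

**Step 4 (embedding).** With independent Brownian motions $B_i$, set

$$R_i(s)=s\,\xi(\zeta_i)+B_i(s),\qquad 0\le s\le S.$$

Let $q_{s,y}$ be the probability law proportional to $\exp(y\xi-s\xi^2/2)\,q$. Denote the mean and variance of $\xi$ under $q_{s,y}$ by $\mu_s(y)$ and $V_s(y)$. Let $g_s=\{E V_s(R_1(s))^2\}^{1/2}$, with the expectation computed as if $\zeta_1\sim q$. Put

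$$\sigma_i(s)=V_s(R_i(s))/g_s,\qquad \hat B_i(s)=R_i(s)-\int_0^s\mu_r(R_i(r))\,dr .$$

**Step 5 (rotation).** Let $E_\ell=\{(\langle W_i,u\rangle)_{i\le N}:u\in H_\ell\}\subset\mathbb R^N$ and $E_{-1}=\{0\}$. For $\sigma\in(0,\infty)^N$ write $D=\operatorname{diag}(\sigma)$. Let $\Pi_\ell$ and $\Pi'_\ell$ be the orthogonal projections on $E_\ell\ominus E_{\ell-1}$ and $DE_\ell\ominus DE_{\ell-1}$, respectively.

The operator $\Pi_\ell D^{-1}$ maps the second of these spaces bijectively onto the first. Let $U(\sigma)$ be the partial isometry in the polar decomposition of $\sum_{\ell=0}^J\Pi_\ell D^{-1}\Pi'_\ell$. It maps $DE_J$ isometrically onto $E_J$, block by block. It is smooth in $\sigma$, because all the ranks are constant.

Write $U_s=U(\sigma(s))$, and let $B'$ be a further independent Brownian motion in $\mathbb R^N$. Define $\Xi(0)=0$ and

$$d\Xi(s)=U_s\,d\hat B(s)+(\mathrm{Id}-U_sU_s^T)\,dB'(s).$$

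The output is

$$\hat v=\Big(\hat I\int_0^Sg_s^2\,ds\Big)^{-1},\qquad \tilde Y_i=\langle W_i,\hat\vartheta\rangle+\hat v\hat I^{1/2}\int_0^Sg_s\,d\Xi_i(s),\quad i\le N. \tag{2}$$

We measure its distance from Gaussian data by

$$\delta_n=E\,\mathrm{TV}\Big(\mathcal L(\tilde Y\mid\mathcal P,W_1,\dots,W_N),\ \bigotimes_{i\le N}\mathcal N(\langle W_i,\vartheta\rangle,\hat v)\Big).$$

The conditions below involve positive constants $\kappa,A,L$ and a sequence $\omega_n\to0$ with $\omega_n\ge n^{-1/4}$.

**C1:** $EW=0$, and $E\langle W,u\rangle^4\le\kappa\|u\|_W^4<\infty$ for all $u$.

**C2:** $\sum_{j>n^{1/4}}\lambda_j\le\omega_n^2$ and $p\le\omega_n\sqrt n$.

**C3:** $\|\beta\|\le A$. The vector $\theta$ is unrestricted.

**C4:** $F$ has an $L$-Lipschitz density $f$ with $\int f^2\ge1/L$.

Let $\mathcal D_n$ be the class of pairs (law of $W$, $\vartheta$) that satisfy C1–C3.

**Remark 1.** The moment bound in C1 is that of Cai and Yuan (2012). It holds for Gaussian designs, for elliptical designs with four moments, and for linear images of independent variables with bounded kurtosis. It is stronger than the coordinatewise bound in Du et al. (2018). Any fixed $X$ with $E\|X\|^2<\infty$ and any $p=o(\sqrt n)$ satisfy C2 for some $\omega_n$. Apart from C1, the dependence between $Z$ and $X$ is arbitrary. Condition C4 is removed in Theorem 2.

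**Theorem 1.** *Uniformly over $\mathcal D_n$ and over all $F$ satisfying C4, we have $\delta_n\to0$, and $\hat I-I_M(F)\to0$ in probability. Moreover, $1/\hat I\le\hat v\le(1+1/S)/\hat I$.*

**Remark 2.** The variance factor of Du et al. (2018) is $\varpi=\operatorname{Var}(\zeta)/(\sum_kf_k)^2$, where $\zeta\sim q$. The covariance of $\zeta$ and $(M+1)(f_\zeta-f_{\zeta+1})$ is $\sum_kf_k$, so $1/I_M(F)\le\varpi$. Hence the same $M$ levels give, for the whole experiment, a noise variance asymptotically at most $(1+1/S)\varpi$.

No smoothness is needed because $\sum\lambda_j<\infty$ forces $\lambda_j=o(1/j)$. The pilot fit then has squared prediction error $o_p(n^{-1/2})$. In ordinary nonparametric regression, this accuracy is what smoothness above $1/2$ provides.

### 2.3. Efficiency

**Theorem 2.**

*(i) There is a sequence of transformations with $N/n\to1$, depending only on $\kappa$, $A$ and $(\omega_n)$, with the following property. For every distribution $F$ on $\mathbb R$, uniformly over $\mathcal D_n$,*

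$$\delta_n\to0\qquad\text{and}\qquad\hat v\to1/I(F)\ \text{ in probability}.$$

*Consequently, for each $v>0$ there are transformations $T_n$, which keep $W_1,\dots,W_N$, such that*

$$\sup_{\mathcal D_n}\mathrm{TV}(T_nP_F^n,P_{G_v}^N)\to0 \tag{3}$$

*for every $F$ with $1/I(F)<v$.*

*(ii) Let $0<v<1/I(F)$ and $N/n\to1$. Fix a design law satisfying C1 under which $W$ is not almost surely zero. Then no Markov kernels achieve (3) uniformly over the $\vartheta$ in C3, even if they depend on $F$ and on the design law.*

For regular errors the comparison can be reversed.

**Theorem 3.** *Suppose that $f>0$ and that $\log f$ has bounded first and second derivatives. For every $0<v<1/I(F)$ there are transformations $T_n'$, depending on $F$, with $N/n\to1$ and*

$$\sup_{\mathcal D_n}\mathrm{TV}(T_n'P_{G_v}^n,P_F^N)\to0 .$$

**Remark 3.** Consider any sequence of decision problems on $\mathcal D_n$ with losses in $[0,1]$. By (3), every risk function attainable from $N$ observations with Gaussian errors of variance $v>1/I(F)$ is attainable, up to a uniform $o(1)$, from $n$ observations with unknown $F$.

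Under the conditions of Theorem 3, every risk function attainable from $N$ observations with *known* $F$ is likewise attainable from $n$ observations with Gaussian errors of variance $v<1/I(F)$. For these errors, knowledge of $F$ is therefore worth no more than $o(n)$ observations and an arbitrarily small change of the Gaussian variance, in any such problem.

### 2.4. Variable selection based on the composite quantile

To select variables, apply any method for Gaussian errors to $(W_i,\tilde Y_i)_{i\le N}$. Examples are least squares with the adaptive LASSO, SCAD or MCP penalty, with principal components or splines for $\beta$, and with any tuning rule.

By Theorem 2, the joint law of the selected set and the estimates is within $o(1)$ of its law under Gaussian errors of variance $\hat v$. This holds uniformly in $\theta$. It includes coefficients of order $n^{-1/2}$, about which an oracle property says nothing. The next theorem concerns larger $p$.

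**Theorem 4.**

*(i) Assume C1–C3 without the bound on $p$. Suppose that a screening rule, computed from a separate independent sample, returns a set $\hat{\mathcal S}$ of at most $\omega_n\sqrt n$ indices, which contains the support of $\theta$ with probability tending to one. Apply the transformation of Theorem 2(i) to $(Z_{\hat{\mathcal S}},X,Y)$. Then $\hat v\to1/I(F)$ in probability and $\delta_n\to0$, where the conditioning in $\delta_n$ includes the screening sample and all $p$ covariates.*

*(ii) Let $Z\sim\mathcal N(0,\mathrm{Id}_p)$ be independent of $X$, with $p/n\to\infty$. Let $\beta=0$, $I(F)<\infty$ and $\psi=-f'/f$. Suppose that kernels $T_n$, which may depend on $F$, keep $W_1,\dots,W_N$, where $N/n\to1$. Suppose also that $\mathrm{TV}(T_nP_F^n,P^N_{G_v})\to0$ uniformly over all $\theta$ with at most one nonzero entry and $\|\theta\|\le n^{-1/2}$. Then, with $G$ standard normal,*

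$$E(G/\sqrt v-x)_+\le E(\psi(\varepsilon)-x)_+\qquad\text{for all }x\in\mathbb R. \tag{4}$$

*In particular, if $\psi$ is bounded, no such kernels exist for any $v\in(0,\infty)$.*

**Remark 4.** Part (ii) shows that sparsity alone cannot replace the bound on $p$ in (3). It does not exclude the efficiency of particular estimators, or reductions that also alter the covariates.

## 3. Examples

Table 1 gives exact values for four error laws used in the simulations of Du et al. (2018). The variance factor of least squares is $\operatorname{Var}(\varepsilon)$. That of equally weighted CQR tends to $\{12(\int f^2)^2\}^{-1}$ as $M\to\infty$. The last column is the limiting variance of the Gaussian errors in Theorem 2.

**Table 1.** Variance factors.

| Error law | Least squares | CQR, $M\to\infty$ | $1/I(F)$ |
|---|---|---|---|
| Normal | $1$ | $\pi/3\approx1.05$ | $1$ |
| $t(3)$ | $3$ | $4\pi^2/25\approx1.58$ | $1.5$ |
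| Cauchy | $\infty$ | $\pi^2/3\approx3.29$ | $2$ |
| Log-normal | $e(e-1)\approx4.67$ | $\pi/(3\sqrt e)\approx0.64$ | $1/(2e^2)\approx0.068$ |

The inequality $1/I(F)\le\operatorname{Var}(\varepsilon)$ always holds, so the transformation does not increase the limiting noise variance. Theorem 3 and the impossibility in Theorem 4(ii) apply to the $t(3)$ and Cauchy laws, and to normal laws contaminated by either. For uniform or discrete errors, $I(F)=\infty$ and (3) holds for every $v>0$.

## 4. Conclusion

Under C1–C3, a PFLRM with unspecified errors can be reduced to the Gaussian PFLRM at every variance above $1/I(F)$, and at none below it. The results are asymptotic. They concern procedures applied to the transformed responses, and not the penalized CQR estimator itself. The transformation is defined in continuous time, and we have not studied its discretization or its accuracy in small samples. We do not claim that the bound $p=o(\sqrt n)$ is sharp.

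## Appendix. Proofs of theorems

Positive constants $c,C$ may depend on $\kappa,A,L,M,S,\eta$ and on the tolerance $\epsilon_0$ of Lemma 2. Statements hold for $n$ above a threshold that depends only on these quantities and on $(\omega_n)$.

We use two standard facts of stochastic calculus (Liptser & Shiryaev, 2001, Chapters 6 and 7).

The first is the innovation theorem. If $R(s)=s\xi+B(s)$, with $\xi$ bounded and independent of $B$, then $R(s)-\int_0^sE(\xi\mid R(r'),r'\le r)\,dr$ is a Brownian motion in the filtration of $R$.

The second follows from Girsanov's theorem and Pinsker's inequality. Let $d\Xi=\nu_s\,ds+dB$ with $\nu$ bounded and adapted, and let $d\Xi^0=\nu^0(s,\Xi^0(s))\,ds+dB$ with $\nu^0$ bounded and measurable. If both processes start at zero, then

$$\mathrm{TV}^2(\mathcal L(\Xi),\mathcal L(\Xi^0))\le\frac14E\int_0^S\|\nu_s-\nu^0(s,\Xi(s))\|^2ds. \tag{A.1}$$

The first lemma is a version of the small-ball argument of Koltchinskii and Mendelson (2015).

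**Lemma 1.** *Let $y_1,\dots,y_n$ be independent copies of a random element $y$ of a separable Hilbert space. Put $s(u)^2=E\langle y,u\rangle^2$. Suppose that $s(u)\le\|u\|$ and $E\langle y,u\rangle^4\le\kappa s(u)^4$ for all $u$, and that $E\|y\|^2\le d$. Then, with probability at least $1-e^{-x}$, for all $u$,*

$$\frac1n\sum_i|\langle y_i,u\rangle|\ge\frac{s(u)}{2\sqrt\kappa}-\Big(2\sqrt{d/n}+\sqrt{\kappa x/n}\Big)\|u\| .$$

**Proof.** Let $\|u\|\le1$ and $\chi(t)=|t|\wedge\sqrt\kappa$. Hölder's inequality gives $E|\langle y,u\rangle|\ge s(u)/\sqrt\kappa$. Since $|t|-\chi(t)\le t^2/(4\sqrt\kappa)$, we get $E\chi(\langle y,u\rangle)\ge s(u)/(2\sqrt\kappa)$.

By symmetrization and contraction, the supremum over the unit ball of $E\chi(\langle y,u\rangle)-n^{-1}\sum_i\chi(\langle y_i,u\rangle)$ has mean at most $2\sqrt{d/n}$. The bounded differences inequality completes the proof. ∎

Put $\Delta=\vartheta-\hat\vartheta$, $\alpha=\|\Delta\|_W$ and $t_i=\langle W_i,\Delta\rangle$. Identify parameters at $\|\cdot\|_W$-distance zero. Decompose $\Delta=\sum_{\ell=0}^J\Delta_\ell+\Delta_*$ orthogonally for $\|\cdot\|_W$, with $\Delta_\ell\in H_\ell\ominus H_{\ell-1}$, $H_{-1}=\{0\}$ and $\Delta_*\perp H_J$.

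**Lemma 2.** *Under C1–C4, for every $\epsilon_0>0$, the following bounds hold with probability at least $1-\epsilon_0$:*

$$m_0\le C\omega_n\sqrt n,\qquad m_J\le C\omega_nn,\qquad n\alpha^2\le Cm_0, \tag{A.2}$$

$$\sum_{\ell=0}^J\sqrt{m_\ell}\,\|\Delta_\ell\|_W\le C\omega_n,\qquad n\|\Delta_*\|_W^2\le C\omega_n, \tag{A.3}$$

$$\max_k|F(\hat b_k)-\tau_k|\le Cn^{-1/2},\qquad\max_k|\hat f_k-f(\hat b_k)|\le Cn^{-1/4}. \tag{A.4}$$

**Proof.** We discard four events, each of probability at most $\epsilon_0/4$.

*Principal components.* The variational characterization of eigenvalues gives $E\sum_{j>n^{1/4}}\hat\lambda_j\le\omega_n^2$. So we may assume $\hat\omega\le C\omega_n$. By construction,

$$2\hat\omega\sqrt n\le m_0\le3\hat\omega\sqrt n,\qquad2\hat\omega n\le m_J\le6\hat\omega n,\qquad\dim H_\ell\le2m_\ell .$$

The intervals $(m_\ell/2,m_\ell]$ are disjoint and lie above $n^{1/4}$. Hence $\sum_\ell m_\ell\hat\lambda_{m_\ell}\le2\hat\omega^2$.

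Apply Lemma 1 in the first block to $y=(K+1/n)^{-1/2}X$, with $x=n\omega_n^2$. Here $E\|y\|^2\le n^{1/4}+n\omega_n^2\le2n\omega_n^2$. We obtain, for all $h\in L_2$,

$$c\langle h,Kh\rangle^{1/2}\le\langle h,\hat Kh\rangle^{1/2}+C\omega_n\{\langle h,Kh\rangle^{1/2}+n^{-1/2}\|h\|\} .$$

Thus $K\preceq C(\hat K+\omega_n^2/n)$. Put $\pi_\ell=C(\hat\lambda_{m_\ell}+\omega_n^2/n)$. Then $\langle h,Kh\rangle\le\pi_\ell\|h\|^2$ whenever $h\perp\hat\phi_1,\dots,\hat\phi_{m_\ell}$. The preceding bounds give

$$\sum_\ell m_\ell\pi_\ell\le C\omega_n^2,\qquad\pi_0\le Cm_0/n,\qquad n\pi_J\le C\omega_n .$$

Let $e_\ell$ be the $\|\cdot\|_W$-distance from $\vartheta$ to $H_\ell$, so that $e_\ell^2\le A^2\pi_\ell$. Let $\beta_k$ be the $L_2$ projection of $\beta$ on the span of the $\hat\phi_j$ with $m_k<j\le m_{k+1}$, where $m_{J+1}=\infty$. Then $e_\ell\le\sum_{k=\ell}^J\sqrt{\pi_k}\|\beta_k\|$. Summing a geometric series and using the Cauchy–Schwarz inequality,

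$$\sum_\ell\sqrt{m_\ell}\,e_\ell\le4\sum_k\sqrt{m_k\pi_k}\,\|\beta_k\|\le C\omega_n. \tag{A.5}$$

*Pilot fit.* Condition on the first block. By C4, $f\le\sqrt L$. The difference $e=\varepsilon-\varepsilon'$ of two independent errors has a symmetric, bounded, $L$-Lipschitz density, whose value at zero is at least $1/L$. Therefore

$$\Lambda(t):=E(|e+t|-|e|)=\int_0^{|t|}P(|e|\le r)\,dr$$

satisfies $c(t^2-t^4)\le\Lambda(t)\le Ct^2$.

Let $Q_n(u)$ be the criterion of Step 2, averaged over pairs, minus its value at $\vartheta$. By C1, its mean $Q(u)=E\Lambda(\langle W-W',\vartheta-u\rangle)$ lies between $c\|u-\vartheta\|_W^2$ and $C\|u-\vartheta\|_W^2$ when $\|u-\vartheta\|_W\le c$.

Let $u^*\in H_0$ attain the distance $e_0\le C\sqrt{m_0/n}$. Write the U-statistic as an average of means over disjoint pairs. Symmetrization and contraction then give

$$E\sup_{u\in H_0,\ \|u-u^*\|_W\le r}|(Q_n-Q)(u)-(Q_n-Q)(u^*)|\le Cr\sqrt{m_0/n}.$$

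Take $r=C_1\sqrt{m_0/n}$ with $C_1$ large. On the sphere $\|u-u^*\|_W=r$ in $H_0$ we have $Q(u)-Q(u^*)\ge cr^2$. By Markov's inequality, $Q_n(u)>Q_n(u^*)$ on the whole sphere with probability at least $1-\epsilon_0/4$. Convexity gives $\|\hat\vartheta-u^*\|_W\le r$, which completes (A.2).

Since $\hat\vartheta\in H_0$, we have $\|\Delta_\ell\|_W\le e_{\ell-1}$ for $\ell\ge1$, and $\|\Delta_*\|_W=e_J$. Also $\sqrt{m_0}\|\Delta_0\|_W\le\sqrt{m_0}\,\alpha\le C\omega_n$. Thus (A.5) and $n\pi_J\le C\omega_n$ give (A.3).

*Quantiles.* Given the first two blocks, the residuals in the third have distribution function $EF(\cdot-t_1)$. Since $Et_1=0$, this is within $L\alpha^2/2$ of $F$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\hat F-F\|_\infty\le Cn^{-1/2}$ with the required probability. Together with the Lipschitz property of $f$, this implies (A.4). ∎

The next inequality is deterministic. It allows us to control the rotation without any upper bound on an empirical covariance matrix.

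**Lemma 3.** *Fix $\ell$ and $\sigma$, and write $U=U(\sigma)$. Let $x:\mathbb R^d\to\mathbb R^N$ be linear and injective with range $E_\ell$. Let $\mathbb R^d=\mathcal V_0\oplus\mathcal V_1$ be an orthogonal decomposition with $x\mathcal V_0=E_{\ell-1}$. Put $\Sigma_1=x^Tx$ and $\Sigma_2=x^TD^2x$. Then, for $w\in\mathcal V_1$,*

$$\|UDxw-xw\|^2\le3\sum_{r=1}^2\|\Sigma_r^{-1/2}(\Sigma_r-\mathrm{Id})w\|^2 .$$

**Proof.** Let $x_1=\Pi_\ell x$ and $x_2=\Pi'_\ell Dx$, both restricted to $\mathcal V_1$. They are bijections onto the ranges of $\Pi_\ell$ and $\Pi'_\ell$. The operator $S_r=x_r^Tx_r$ is the Schur complement of the $\mathcal V_0$ block in $\Sigma_r$. Hence $w^TS_r^{-1}w=w^T\Sigma_r^{-1}w$, and

$$\|xw-x_1w\|^2=w^T\Sigma_1w-w^TS_1w,\qquad\|Dxw-x_2w\|^2=w^T\Sigma_2w-w^TS_2w. \tag{A.6}$$

Since $Dxw-x_2w\in DE_{\ell-1}$ for every $w\in\mathcal V_1$, we have $\Pi_\ell D^{-1}x_2=x_1$. On the range of $\Pi_\ell'$, the polar decomposition therefore reads

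$$x_1x_2^{-1}=U\Gamma^{1/2},\qquad\text{where }\ \Gamma^{-1}=x_2S_1^{-1}x_2^T .$$

On that space we also have $\mathrm{Id}=x_2S_2^{-1}x_2^T$.

For $a>0$,

$$(\sqrt a-1)^2\le\frac{(a-1)^2}{a+1}=a+1-\frac4{1+a^{-1}} .$$

Apply this to $\Gamma$, and then use $4P^{-1}\succeq4\,\mathrm{Id}-P$ for positive definite $P$. This gives

$$\begin{aligned}\|Ux_2w-x_1w\|^2&=\|(\Gamma^{1/2}-\mathrm{Id})x_2w\|^2\\&\le w^T\{S_1+S_2-4(S_1^{-1}+S_2^{-1})^{-1}\}w\\&\le w^T(S_1+S_2+S_1^{-1}+S_2^{-1}-4\,\mathrm{Id})w.\end{aligned} \tag{A.7}$$

Finally,

$$UDxw-xw=U(Dxw-x_2w)+(Ux_2w-x_1w)+(x_1w-xw),$$

and $U$ is a contraction. The three bounds in (A.6) and (A.7) add up to $\sum_rw^T(\Sigma_r+\Sigma_r^{-1}-2\,\mathrm{Id})w$, which is the sum in the statement. ∎

**Lemma 4.** *Assume C1 and condition on a pilot sample satisfying (A.2) and (A.3). Let $(W_i,\sigma_i,a_i)$, $i\le N$, be independent and identically distributed, with $0<\sigma_i\le C$ and $|a_i|\le Cn^{-1/2}$. Suppose that, for some number $\bar a$,*

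$$|E(\sigma_i^2\mid W_i)-1|\le C(|t_i|+n^{-1/2}),\qquad|E(\sigma_ia_i\mid W_i)-\bar a|\le Cn^{-1/2}|t_i| .$$

*Then, with $t=(t_i)$, $a=(a_i)$ and $U=U(\sigma)$,*

$$E\|UDt-t\|^2+E\|Dt-U^Tt\|^2+E\|Ua\|^2\le C\omega_n .$$

**Proof.** Choose a $\|\cdot\|_W$-orthonormal basis of $H_J$ adapted to the nested spaces $H_\ell$. Let $z_i$ be the vector of inner products of $W_i$ with this basis. It is centered with identity covariance, and $\langle W_i,\Delta_\ell\rangle=z_i^Tw_\ell$ for a vector $w_\ell$ with $\|w_\ell\|=\|\Delta_\ell\|_W$.

For unit $u$, C1 gives $E\sigma_i^2(z_i^Tu)^2=1+O(\alpha+n^{-1/2})$ and $E\sigma_i^4(z_i^Tu)^4\le C$. Apply Lemma 1 to $z_i$ and to $\sigma_iz_i/C$, noting that $m_J/N\to0$. There is an event $\mathcal E$, of probability at least $1-2e^{-cN}$, on which

$$N^{-1}\sum_iz_iz_i^T\succeq c\,\mathrm{Id},\qquad N^{-1}\sum_i\sigma_i^2z_iz_i^T\succeq c\,\mathrm{Id}.$$

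The three squared norms in the statement are at most $C(1+\|t\|^2)$, and $E\|t\|^4\le\kappa N^2\alpha^4\le Cn$. So the contribution of $\mathcal E^c$ is at most $C\sqrt n\,e^{-cN/2}\le C\omega_n$.

On $\mathcal E$, apply Lemma 3 to the matrix $x$ whose rows are the $H_\ell$-coordinates of $z_i/\sqrt N$. The vector $(\Sigma_2-\mathrm{Id})w_\ell$ is an average of $N$ independent terms. By C1, its total variance is at most $Cm_\ell\|w_\ell\|^2/N$. By Bessel's inequality, C1 and (A.2), the squared norm of its mean is at most

$$E\big[\{E(\sigma_1^2\mid W_1)-1\}^2(z_1^Tw_\ell)^2\big]\le C(\alpha^2+1/n)\|w_\ell\|^2\le Cm_\ell\|w_\ell\|^2/n .$$

The same bounds hold for $\Sigma_1$. With $t^{(\ell)}=(z_i^Tw_\ell)_{i\le N}=\sqrt N\,xw_\ell$, we conclude that

$$E\big[\|UDt^{(\ell)}-t^{(\ell)}\|^21_{\mathcal E}\big]\le Cm_\ell\|\Delta_\ell\|_W^2 .$$

The operator $U^TU$ is the projection on $DE_J$. Hence $Dt^{(\ell)}-U^Tt^{(\ell)}=U^T(UDt^{(\ell)}-t^{(\ell)})$ satisfies the same bound. The part of $t$ due to $\Delta_*$ contributes at most $CN\|\Delta_*\|_W^2$ in mean square. Minkowski's inequality and (A.3) now bound the first two terms.

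The norm $\|Ua\|$ is the length of the projection of $a$ on $DE_J$. On $\mathcal E$ its square is at most $C\|N^{-1/2}\sum_i\sigma_ia_iz_i\|^2$. Since $Ez_i=0$, Bessel's inequality gives $\|E\sigma_ia_iz_i\|^2\le C\alpha^2/n$. Hence

$$E[\|Ua\|^21_{\mathcal E}]\le C(m_J/n+\alpha^2)\le C\omega_n .\qquad∎$$

**Lemma 5.** *Let $q$ be any probability law, and let $\xi$ be a bounded function with mean zero and variance one under $q$. Define $R,\hat B,\mu_s,V_s,g_s$ as in Step 4.*

*(i) If $\zeta\sim q$, then $E\{\xi(\zeta)-\mu_S(R(S))\}^2\le1/(1+S)$. Moreover,*

$$\frac S{1+S}\le\int_0^Sg_s^2\,ds\le1,\qquad\inf_{s\le S}g_s\ge c(S,\|\xi\|_\infty)>0 .$$

*(ii) If $\zeta$ has law $(1+\delta)q$, then $d\hat B=\nu\,ds+dB^*$. Here $B^*$ is a Brownian motion in the filtration of $R$, and*

$$\nu=\frac{\operatorname{Cov}_s(\xi,\delta)}{1+E_s\delta},\qquad|\nu|\le2\|\xi\|_\infty,$$

*where $E_s$ and $\operatorname{Cov}_s$ refer to $q_{s,R(s)}$.*

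**Proof.** By Bayes' formula, the conditional mean of $\xi(\zeta)$ given the path up to time $s$ is

$$\frac{E_s\{\xi(1+\delta)\}}{E_s(1+\delta)}=\mu_s(R(s))+\nu .$$

The innovation theorem gives (ii).

If $\delta=0$, then $\mu_s(R(s))$ is a martingale. Since $\partial_y\mu_s=V_s$, Itô's formula gives $d\mu_s(R(s))=V_s(R(s))\,d\hat B(s)$. Thus

$$\int_0^Sg_s^2\,ds=E\mu_S(R(S))^2=1-E\{\xi(\zeta)-\mu_S(R(S))\}^2 .$$

The last expectation is at most $1/(1+S)$, the mean squared error of the linear predictor $R(S)/(1+S)$.

Finally, $|R(s)|\le S\|\xi\|_\infty+2\sqrt S$ with probability at least $1/2$. On this event $q_{s,R(s)}\ge cq$, and so $V_s(R(s))\ge c$. ∎

**Proof of Theorem 1.** Condition on a pilot sample satisfying Lemma 2. Then $\hat I\le C$ and $\|\xi\|_\infty\le\sqrt{M+1}$. Put $\hat b_0=-\infty$ and $\hat b_{M+1}=\infty$. Given $W_i$, the label $\zeta_i$ has law $(1+\delta^{(i)})q$, where

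$$1+\delta^{(i)}(k)=(M+1)\{F(\hat b_{k+1}-t_i)-F(\hat b_k-t_i)\} .$$

Let $\rho$ be the value of $\delta^{(i)}$ at $t_i=0$. By C4 and (A.4),

$$\|\rho\|_\infty\le Cn^{-1/2},\qquad\|\delta^{(i)}-\rho\|_\infty\le C|t_i|, \tag{A.8}$$

$$\|\delta^{(i)}-\rho-\hat I^{1/2}t_i\xi\|_\infty\le C(t_i^2+n^{-1/4}|t_i|).$$

By Lemma 5(ii), given the covariates, the drift of $\hat B_i$ is

$$\nu_i(s)=\hat I^{1/2}g_s\sigma_i(s)t_i+a_i(s)+r_i(s),$$

where

$$a_i(s)=\operatorname{Cov}_s(\xi,\rho),\qquad|r_i(s)|\le C(t_i^2+n^{-1/4}|t_i|+n^{-1}).$$

For $|t_i|\le c$, the bound on $r_i$ follows by expanding the denominator in Lemma 5(ii). For $|t_i|>c$, it follows from the boundedness of $\nu_i$. By C1 and (A.2),

$$E\|r(s)\|^2\le C(n\alpha^4+\sqrt n\,\alpha^2+n^{-1})\le C\omega_n .$$

For fixed $s$, the triples $(W_i,\sigma_i(s),a_i(s))$ are independent and identically distributed. Lemma 5(i) gives $0<\sigma_i(s)\le C$, and $\sigma_i(s)^2$ has mean one when $\zeta_i\sim q$. Hence (A.8) verifies the hypotheses of Lemma 4, with $\bar a$ the conditional mean of $\sigma_ia_i$ at $t_i=0$. It follows that

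$$\sup_{s\le S}E\|U_s\nu(s)-\hat I^{1/2}g_st\|^2\le C\omega_n. \tag{A.9}$$

Now condition also on the covariates. The paths $R_i$ are independent, so their innovations form an $N$-dimensional Brownian motion. The martingale part of $\Xi$ has covariance rate $U_sU_s^T+(\mathrm{Id}-U_sU_s^T)=\mathrm{Id}$, so it is a Brownian motion as well. The drift of $\Xi$ is $U_s\nu(s)$.

If this drift were $\hat I^{1/2}g_st$, the variables (2) would be independent and normal, with means $\langle W_i,\hat\vartheta\rangle+t_i=\langle W_i,\vartheta\rangle$ and variance $\hat v$. Therefore (A.1), (A.9) and Jensen's inequality give

$$\delta_n\le\epsilon_0+C\sqrt{\omega_n}.$$

Since $\epsilon_0$ is arbitrary, $\delta_n\to0$ uniformly.

The bound $|(f^2)'|\le2Lf$ implies

$$|f(x)-f(y)|\le\{2L|F(x)-F(y)|\}^{1/2}. \tag{A.10}$$

With (A.4), this gives $|\hat f_k-f_k|\le Cn^{-1/4}$. Hence $\hat I-I_M(F)\to0$ uniformly in probability. The bounds on $\hat v$ follow from Lemma 5(i). ∎

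**Proof of Theorem 2.** (i) For an integer $j\ge5$, add independent $\mathcal N(0,j^{-2})$ variables to all responses. Then run Steps 1–5 with $M=j^3$, $S=j$ and $\eta=1/j$.

Let $\epsilon_{n,j}$ be the supremum of $\delta_n+P(|\hat I-I_M|>1/j)$ for Steps 1–5 with these tuning values, over $\mathcal D_n$ and all error laws satisfying C4 with $L=j^2$. Theorem 1 gives $\epsilon_{n,j}\to0$ for each $j$. Choose $j_n\to\infty$ so slowly that $\epsilon_{n,j_n}\to0$. This choice does not involve $F$.

Fix $F$. The new error law $F_j=F*G_{j^{-2}}$ has a $j^2$-Lipschitz density. By Plancherel's identity, the integral of the square of this density is positive and nondecreasing in $j$. So $F_j$ satisfies C4 with $L=j^2$ for all large $j$. It remains to show that $I_{j^3}(F_j)\to I(F)$.

The Cauchy–Schwarz inequality on each quantile cell gives $I_M(F_j)\le I(F_j)$. Convolution does not increase information, so $I(F_j)\le I(F)$.

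For the other direction, we use the formula (Huber, 1981, Chapter 4)

$$I(F)=\sup\Big\{\Big(\int\chi'\,dF\Big)^2\Big/\int\chi^2\,dF:\ \chi\in C_c^1,\ \int\chi^2\,dF>0\Big\}.$$

Let $h_j$ be the piecewise linear function on $[0,1]$ that vanishes at $0$ and $1$ and equals $F_j'(F_j^{-1}(\tau_k))$ at each $\tau_k$. Then $\int_0^1h_j'^2=I_{j^3}(F_j)$. By (A.10), $\|h_j\circ F_j-F_j'\|_\infty\le\sqrt{2/j}$. Integration by parts yields

$$\Big|\int\chi'\,dF_j\Big|\le\Big|\int\chi\,h_j'(F_j)\,dF_j\Big|+\|\chi'\|_1\sqrt{2/j}\le\Big\{I_{j^3}(F_j)\int\chi^2\,dF_j\Big\}^{1/2}+o(1).$$

Since $F_j\to F$ weakly, $\liminf_jI_{j^3}(F_j)\ge I(F)$.

To obtain (3), add independent $\mathcal N(0,(v-\hat v)_+)$ variables to the $\tilde Y_i$. The resulting distance is at most $\delta_n+P(\hat v>v)$.

(ii) Take $u$ with $\|u\|_W=1$, and compare $\vartheta=0$ with $\vartheta=u/\sqrt n$. We have

$$\int\{\sqrt{f(y-t)}-\sqrt{f(y)}\}^2dy\le I(F)t^2/4 .$$

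So the Hellinger affinity of the two laws $P_F^n$ has lower limit at least $e^{-I(F)/8}$. The affinity of the two laws $P_{G_v}^N$ tends to $e^{-1/(8v)}$. Affinity is uniformly continuous in total variation, and a Markov kernel cannot decrease it. Thus (3) forces $v\ge1/I(F)$. ∎

**Proof of Theorem 3.** Constants may now depend on $F$ and $v$. Let $\psi=-f'/f$, and use Lemma 5 with $q=F$ and $\xi=\psi/\sqrt{I(F)}$. Put $\gamma=\{vI(F)\}^{-1/2}>1$.

*From a path to an error.* Let $[x_-,x_+]$ be the convex hull of the support of $\psi=\psi(\varepsilon)$, so that $x_-<0<x_+$. The continuous function

$$x\mapsto E(\gamma\psi-x)_+-E(\psi-x)_+$$

is positive on this interval. In the interior it is at least $(\gamma-1)E[\psi1\{\psi>x\}]>0$. At the endpoints it is positive because $\gamma\psi$ has mass beyond each of them.

By Lemma 5(i), $v^{-1/2}\mu_S(R(S))\to\gamma\psi(\zeta)$ in $L_2$ as $S\to\infty$, when $\zeta\sim q$. Fix $S$ so large that

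$$E\{v^{-1/2}\mu_S(R(S))-x\}_+\ge E(\psi-x)_+$$

on $[x_-,x_+]$. Outside the interval this inequality holds by Jensen's inequality.

Strassen's (1965) theorem states that two integrable laws with equal means, ordered in this way, have a martingale coupling. So we can couple $R(S)$, under $\zeta\sim q$, with a variable $\varepsilon'\sim F$ such that

$$E\{v^{-1/2}\mu_S(R(S))\mid\varepsilon'\}=\psi(\varepsilon').$$

Let $\mathcal Q$ be the conditional law of $\varepsilon'$ given $R(S)$.

Let $|t|\le c$, and let $\zeta$ have law $(1+v^{-1/2}t\xi)q$. Then the law of $R(S)$ is multiplied by the density $1+v^{-1/2}t\mu_S$, and the output of $\mathcal Q$ has density $(1+t\psi)f$. By assumption, $f(y-t)/f(y)=1+t\psi(y)+O(t^2)$ uniformly in $y$. So the squared Hellinger distance between the output and $f(\cdot-t)$ is at most $Ct^4$.

*Ideal paths.* Apply Steps 1 and 2 to the Gaussian sample, whose error law satisfies C4 for some $L$. Condition on a pilot sample satisfying (A.2) and (A.3).

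Put $\bar t_i=t_i1\{|t_i|\le c\}$. Call the paths $R_i$ *ideal* if, given the covariates, they are independent with label laws $(1+v^{-1/2}\bar t_i\xi)q$. Apply $\mathcal Q$ to each ideal path and add $\langle W_i,\hat\vartheta\rangle$. The resulting sample is within total variation distance $C(NEt_1^4)^{1/2}\le C\omega_n$ of $P_F^N$.

By Lemma 5(ii), the ideal paths have unit diffusion matrix and drifts

$$\mu_s(R_i(s))+v^{-1/2}g_s\sigma_i(s)t_i+O(t_i^2).$$

*Simulating the paths.* Given the covariates, the residual vector of the Gaussian sample is $\mathcal N(t,v\,\mathrm{Id})$. Since $\int_0^Sg_s^2\,ds\le1$, adding noise gives $\mathcal N(t,v(\int_0^S g_s^2\,ds)^{-1}\mathrm{Id})$. This is the law of a sufficient statistic for the process

$$d\Xi=v^{-1/2}g_st\,ds+dB .$$

We can therefore generate $\Xi$ without knowing $t$. With $U_s$ computed from $R(s)$ as in Steps 4 and 5, solve

$$dR=\mu_s(R)\,ds+U_s^T\,d\Xi+(\mathrm{Id}-U_s^TU_s)\,dB',\qquad R(0)=0,$$

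where $\mu_s$ acts coordinatewise. The coefficients are bounded and locally Lipschitz in $R$, so there is a unique strong solution. The laws of $\Xi$ for different $t$ are equivalent, so this solution is a function of $(\Xi,B')$ that does not involve $t$. It has unit diffusion matrix and drift $\mu_s(R)+v^{-1/2}g_sU_s^Tt$.

Apply (A.1) with the expectation taken under the ideal law. Under that law, Lemma 4 applies with $a=0$. The squared total variation distance between the two path laws, averaged over the covariates, is at most

$$C\sup_{s\le S}E\|D_st-U_s^Tt\|^2+CNEt_1^4\le C\omega_n,$$

where $D_s=\operatorname{diag}(\sigma(s))$. Applying $\mathcal Q$ to the simulated paths and adding $\langle W_i,\hat\vartheta\rangle$ thus gives a total error of at most $\epsilon_0+C\sqrt{\omega_n}$. This proves the convergence for each fixed $\eta$. Letting $\eta\to0$ slowly gives $N/n\to1$. ∎

**Proof of Theorem 4.** (i) Condition on the screening sample. If $\hat{\mathcal S}$ contains the support of $\theta$, the reduced model belongs to $\mathcal D_n$. The errors are independent of all covariates. So neither conditional law in the definition of $\delta_n$ changes when we also condition on the discarded covariates. The uniformity in Theorem 2(i) gives the result.

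(ii) Let $P_0$ and $P_j$ be the laws of the output $(W_i,\tilde Y_i)_{i\le N}$ when $\theta=0$ and when $\theta$ has the single nonzero entry $\theta_j=h/\sqrt n$, where $0<h\le1$. Let $Q_0$ and $Q_j$ be the corresponding Gaussian laws. Let $\mathcal G$ be the $\sigma$-field of the output, and take all expectations under $\theta=0$. Put

$$S_j=n^{-1/2}\sum_{i\le N}Z_{ij}\psi(\varepsilon_i),\qquad S_j^*=n^{-1/2}\sum_{i\le N}Z_{ij}\tilde Y_i/v .$$

By local asymptotic normality (van der Vaart, 1998, Chapter 7), the likelihood ratio of the original sample is $\exp\{hS_j-h^2I(F)/2+o_p(1)\}$. By contiguity it is uniformly integrable, and the singular part has vanishing mass. Its $L_1$ distance from $1+hS_j$ is therefore at most $Ch^2+o(1)$. By symmetry, this bound is uniform in $j$. The same argument applies to the Gaussian model.

In the variation norm of signed measures, we obtain

$$\|P_j-P_0-hE(S_j\mid\mathcal G)P_0\|+\|Q_j-Q_0-hS_j^*Q_0\|\le Ch^2+o(1).$$

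By hypothesis, $\max_{0\le j\le p}\|P_j-Q_j\|\to0$. Letting $n\to\infty$ and then $h\to0$ gives

$$\max_j\|E(S_j\mid\mathcal G)P_0-S_j^*Q_0\|\to0 .$$

The two random variables have bounded second moments under $P_0$ and $Q_0$, respectively. By the Cauchy–Schwarz inequality, we may replace both measures by $P_0\wedge Q_0$, whose mass tends to one. With $e_i=E(\psi(\varepsilon_i)\mid\mathcal G)-\tilde Y_i/v$, averaging over $j$ gives

$$\frac1{p\sqrt n}\sum_{j=1}^p\Big|\sum_{i\le N}Z_{ij}e_i\Big|\to0\quad\text{in probability}.$$

Apply Lemma 1 to the $p$ independent columns $(Z_{ij})_{i\le N}$. Since $p/N\to\infty$, the left side is at least $c\|e\|/\sqrt n$ with probability tending to one. Hence $\|e\|=o_p(\sqrt n)$.

The law of large numbers under $Q_0$ now shows that

$$\frac1N\sum_{i\le N}\{E(\psi(\varepsilon_i)\mid\mathcal G)-x\}_+\to E(G/\sqrt v-x)_+\quad\text{in probability}.$$

By Jensen's inequality, the left side has mean at most $E(\psi(\varepsilon)-x)_+$. Fatou's lemma gives (4). If $\psi$ is bounded, (4) fails at $x=\|\psi\|_\infty$. ∎
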